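\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\aarr}{\mathfrak{a}}
\newcommand{\barr}{\mathfrak{b}}
\newcommand{\carr}{\mathfrak{c}}
\newcommand{\trunc}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A Short Proof of a Change-Point Gaussian Approximation]{A Short Proof of the Change-Point Gaussian Approximation for the Covariance Matrix of a High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the main theorem of Steland (2020), a strong Gaussian approximation for weighted and unweighted CUSUMs of bilinear forms of the sample covariance matrix of a high-dimensional linear time series under a change-point model. A sum over a block of length $L^2$ is reduced to $L$ independent quadratic forms, which are compared with Gaussian vectors by Taylor's formula. No conditional covariances are estimated and no invariance principle is quoted. The external tools are Burkholder's inequality and the Kantorovich--Rubinstein duality. The proof also gives an explicit exponent and controls the constant of the approximation uniformly in the sample size and the dimension.
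\end{abstract}

\keywords{Change-point, Coupling, CUSUM, High-dimensional statistics, Long memory, Strong approximation}
\subjclass{60F17, 62E20, 62M10}

\maketitle

\section{Introduction}

A change in a large covariance matrix can be detected by following a bilinear form of the sample covariance matrix over time. When the projection vectors have moderate $\ell_1$-norms, the resulting cumulated sum (CUSUM) statistics admit Gaussian approximations whatever the dimension. For linear time series whose coefficients change at an unknown time, this is Theorem~1 of \cite{St20}, on which the tests of that paper are based.

The result goes back to \cite{Ko95}, who treated cross-covariances of two linear processes. His method was carried to high dimensions by \cite{SvS17} and to the change-point model by \cite{St20}; see \cite{BS21} for factor models. The proof in \cite{St20} bounds several coefficient sums, constructs an approximating martingale, and estimates its covariances and conditional covariances. The Brownian motion is then taken from the almost sure invariance principle of \cite{Ph86}. Weighted CUSUMs need in addition the H\'ajek--R\'enyi inequality and the law of the iterated logarithm. The more recent couplings of \cite{MS23} and \cite{LW26} do not cover the theorem. They require summable physical dependence coefficients, whereas the present model allows for long memory. \cite{CDM19} obtain nearly optimal rates for vector martingales, but assume stationarity and again rely on conditional covariances.

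We show that the conditional covariances and Philipp's theorem can both be dispensed with. Cut a block of length $L^2$ into $L$ cells of length $L$, and delete from the approximating martingale all products of innovations which do not lie in a common cell. What remains is a sum of $L$ independent vectors that depends only on the innovations of the block. Each block can therefore be coupled with a Brownian path separately, and the errors are added by the triangle inequality. The weighted statements follow from the resulting bound and a maximal inequality already used in the construction.

The individual devices are classical. The martingale is that of \cite{Ko95}, see also \cite{PS92}. Its error is estimated by the decomposition into martingale differences of \cite{Ha73} and \cite{Wu07}; for sample covariances under long memory see \cite{WHZ10}. The comparison with Gaussian vectors is the method of \cite{Li22}. Coupling block by block goes back to \cite{CR75} and is combined with Wasserstein bounds in \cite{MS23}. Making blocks independent by keeping only their own innovations is also common, see, e.g., \cite{LW26}. For the treatment of weights near the boundary see \cite{CH93}. Our contribution is to arrange these devices into a complete proof resting on two short lemmas. We do not optimize the exponent.

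Section~\ref{Sec:Model} describes the model. Section~\ref{Sec:Asymptotics} states the theorem and compares it with the printed version, in which some formulas need correction. The proof is given in Section~\ref{Sec:Proofs}.

\section{Model, assumptions and procedures}
\label{Sec:Model}

\subsection{Notation}

We write $a\ll b$ if $a\le Cb$, where $C$ depends only on the constants in (D), (E$'$) and (\ref{Weight}) below. In particular, $C$ does not depend on the sample size, the dimension, the change-point or the projections. The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted by $|\cdot|$, and $\|X\|_{L_p}=(\EE|X|^p)^{1/p}$. Further, $\Var$ is the covariance matrix, $\#I$ the cardinality of $I$, and $a\wedge b=\min(a,b)$. The bridge of a process $X$ at sample size $n$ is
\[
X^0(k)=X(k)-\frac kn X(n),\qquad 0\le k\le n.
\]

\subsection{Time series model and assumptions}

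For a coefficient array $\aarr=\{a_{nj}^{(\nu)}\}$ let $\bm Y_{ni}(\aarr)$ be the random vector with coordinates
\[
Y_{ni}^{(\nu)}(\aarr)=\sum_{j=0}^\infty a_{nj}^{(\nu)}\epsilon_{n,i-j},\qquad 1\le\nu\le d_n,\quad i,n\ge1.
\]

\textbf{Assumption (D):} There are $\theta\in(0,1/2)$ and $A<\infty$ such that $|a_{nj}^{(\nu)}|\le A(1+j)^{-3/4-\theta/2}$ for all $n,j,\nu$.

\smallskip
\textbf{Assumption (E$'$):} For each $n$ the innovations $\epsilon_{ni}$, $i\in\Z$, are independent and centered, with $\EE|\epsilon_{ni}|^{4+\delta}\le A$ for a fixed $\delta>0$. There are numbers $s_n^2$ and $\gamma_n$ such that $e_{ni}=|\EE\epsilon_{ni}^2-s_n^2|+|\EE\epsilon_{ni}^4-\gamma_n|$ satisfies
\begin{equation}
\label{Inhom}
\sum_{i\in I}e_{ni}\le A(\#I)^{1-\theta}\qquad\text{for every finite interval } I\subset\N.
\end{equation}

Assumption (E) of \cite{St20} requires $\sum_{i\le\ell}i\,e_{ni}=O(\ell^{1-\beta'})$ for some $\beta'>1+\theta$. This forces $e_{ni}=0$ for $i\ge1$, so that (E) implies (E$'$).

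\subsection{Change-point model and procedures}

Let $\barr$ and $\carr$ be coefficient arrays and $\tau\in\{1,\dots,n\}$. One observes
\begin{equation}
\label{CPM}
\bm Y_{ni}=\bm Y_{ni}(\barr)\quad\text{for } 1\le i\le\tau,\qquad \bm Y_{ni}=\bm Y_{ni}(\carr)\quad\text{for }\tau<i\le n.
\end{equation}
For non-zero projection vectors $\bm v_n,\bm w_n\in\R^{d_n}$ put $K_n=\|\bm v_n\|_{\ell_1}\|\bm w_n\|_{\ell_1}$ and
\[
U_n(k)=\sum_{i=1}^k\bm v_n^\top\bm Y_{ni}\bm Y_{ni}^\top\bm w_n,\qquad D_n(k)=U_n(k)-\EE U_n(k),\qquad m_n(k)=\EE U_n^0(k).
\]
If, as in \cite{St20}, $\Var(\bm Y_{ni})$ equals $\bm\Sigma_{n0}$ up to $\tau$ and $\bm\Sigma_{n1}$ afterwards, then the drift is $m_n(k)=(k\wedge\tau-k\tau/n)\Delta_n$ with $\Delta_n=\bm v_n^\top(\bm\Sigma_{n0}-\bm\Sigma_{n1})\bm w_n$. The CUSUM statistic is $\max_{1\le k<n}|U_n^0(k)|/(\sqrt n\,g(k/n))$, where the weight function satisfies
\begin{equation}
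\label{Weight}
g(t)\ge C_g[t(1-t)]^\beta,\quad 0<t<1,\qquad\text{for some } C_g>0\text{ and } 0\le\beta<1/2.
\end{equation}
The unweighted case is $g=1$, $\beta=0$.

\section{Asymptotics}
\label{Sec:Asymptotics}

\subsection{Preliminaries}

The two regimes are treated jointly. Let $\bm\xi_{ni}\in\R^2$ be obtained by centering the vector with coordinates $\bm v_n^\top\bm Y_{ni}(\aarr)\bm Y_{ni}(\aarr)^\top\bm w_n$, $\aarr=\barr,\carr$, and let
\[
\bm D_n(t)=\sum_{1\le i\le t}\bm\xi_{ni},\qquad t\ge0.
\]
With $x_j=\sum_\nu v_{n\nu}a_{nj}^{(\nu)}$ and $y_j=\sum_\nu w_{n\nu}a_{nj}^{(\nu)}$ define
\[
f_{0j}(\aarr)=x_jy_j,\qquad f_{\ell j}(\aarr)=x_jy_{j+\ell}+x_{j+\ell}y_j,\qquad \ell\ge1,\ j\ge0.
\]
Put $\bm f_{\ell j}=(f_{\ell j}(\barr),f_{\ell j}(\carr))^\top$, $\bm F_\ell=\sum_{j\ge0}\bm f_{\ell j}$ and
\begin{equation}
\label{Gamma}
\bm\Gamma_n=(\gamma_n-s_n^4)\bm F_0\bm F_0^\top+s_n^4\sum_{\ell=1}^\infty\bm F_\ell\bm F_\ell^\top .
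\end{equation}
The entries of $\bm\Gamma_n$ are the parameters $\alpha_n^2(\barr)$, $\alpha_n^2(\carr)$ and $\beta_n^2(\barr,\carr)$ of \cite{St20}. Given a centered Brownian motion $\bm B_n=(B_n^{(1)},B_n^{(2)})^\top$ with covariance matrix $\bm\Gamma_n$, let
\[
G_n(k)=B_n^{(1)}(k\wedge\tau)+B_n^{(2)}(k)-B_n^{(2)}(k\wedge\tau).
\]
Finally, for $t\in[0,1]$ and $k=\trunc{nt}$, let
\[
\calD_n(t)=\frac{U_n(k)-\frac kn\EE U_n(n)}{\sqrt n},\qquad \calD_n^0(t)=\calD_n(t)-\frac kn\calD_n(1),\qquad \mu_n(t)=\frac{m_n(k)}{\sqrt n}.
\]

\subsection{Change-point Gaussian approximations}
\label{SubSec:Approx}

The rate is expressed in terms of
\[
\kappa=\min\Bigl\{\theta,\ \frac{\delta}{8+2\delta},\ \frac16\Bigr\}.
\]
In the theorem, $\max_k$ ranges over $1\le k<n$.

\begin{theorem}
\label{Main}
Assume (E$'$) and the model (\ref{CPM}) with $\barr,\carr$ satisfying (D). Let $g$ satisfy (\ref{Weight}) and put $\lambda=(1-2\beta)\kappa^2/3$. For each $n$ there is a probability space carrying a version of the innovations, and hence of the time series, a Brownian motion $\bm B_n$ with covariance matrix $\bm\Gamma_n$, and a random variable $C_n$ with
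\begin{equation}
\label{Cn}
C_n\ge K_n,\qquad \EE C_n\ll K_n,
\end{equation}
such that almost surely
\begin{itemize}
\item[{\rm (i)}] $|\bm D_n(t)-\bm B_n(t)|\le C_nt^{1/2-\lambda}$ for all $t>0$,
\item[{\rm (ii)}] $\max_k|\bm D_n^0(k)-\bm B_n^0(k)|\le2C_nn^{1/2-\lambda}$,
\item[{\rm (iii)}] $n^{-1/2}\max_k|D_n^0(k)-G_n^0(k)|\le6C_nn^{-\lambda}$,
\item[{\rm (iv)}] $n^{-1/2}\bigl|\max_k|D_n^0(k)|-\max_k|G_n^0(k)|\bigr|\le6C_nn^{-\lambda}$,
\item[{\rm (v)}] $n^{-1/2}\max_k|U_n^0(k)-m_n(k)-G_n^0(k)|\le6C_nn^{-\lambda}$,
\item[{\rm (vi)}] $n^{-1/2}\bigl|\max_k|U_n^0(k)|-\max_k|m_n(k)+G_n^0(k)|\bigr|\le6C_nn^{-\lambda}$,
\item[{\rm (vii)}] $\sup_{t\in[0,1]}|\calD_n(t)-\mu_n(t)-n^{-1/2}G_n(\trunc{nt})|\le3C_nn^{-\lambda}$,
\item[{\rm (viii)}] $\sup_{t\in[0,1]}|\calD_n^0(t)-\mu_n(t)-n^{-1/2}G_n^0(\trunc{nt})|\le6C_nn^{-\lambda}$.
\end{itemize}
The coupling does not depend on $g$, and
\begin{equation}
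\label{Weighted}
\EE\max_k\frac{|\bm D_n^0(k)-\bm B_n^0(k)|+|D_n^0(k)-G_n^0(k)|}{\sqrt n\,g(k/n)}\ll K_nn^{-\lambda}.
\end{equation}
Consequently, if $C_nn^{-\lambda}=o(1)$ a.s., then the errors in (vii) and (viii) are $o(1)$ a.s., and the bridge approximations hold in probability with the weights $1/g(k/n)$. In particular,
\begin{gather}
\label{W1}
\max_k\frac{|U_n^0(k)-m_n(k)-G_n^0(k)|}{\sqrt n\,g(k/n)}=o_\PP(1),\\
\label{W2}
\max_k\frac{|U_n^0(k)|}{\sqrt n\,g(k/n)}-\max_k\frac{|m_n(k)+G_n^0(k)|}{\sqrt n\,g(k/n)}=o_\PP(1).
\end{gather}
\end{theorem}

This contains Theorem~1 of \cite{St20}, read with the corrections listed next. The growth condition on $K_n$ and the lower bounds on the variances imposed there are not needed. The bounds (\ref{Cn}) and (\ref{Weighted}) are additional. None of the following remarks is used in the proof.

\begin{remark}
We depart from the arXiv text of \cite{St20} in these points.

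(a) In (D) it has $\min(1,j)$ for $\max(1,j)$, and in (E) it has third instead of fourth moments. With third moments, (\ref{Gamma}) would give the variance $-1$ for standard Gaussian white noise. Our reading of both, and of $f_{0j}$, is that of \cite{SvS17}.

(b) The centering of $\calD_n$ is printed without the factor $1/n$, and $\mu_n(t)$ is printed as $m_n(\trunc{nt})/n$. Since $\calD_n^0(k/n)=n^{-1/2}U_n^0(k)$, assertion (v) dictates the normalization used here.

(c) As usual for almost sure bounds, the ``constant'' $C_n$ is random. For bounded white noise $\bm D_n(1)$ is bounded, whereas a non-degenerate $\bm B_n(1)$ is not. Also, $\lambda$ has to depend on $\delta$. For i.i.d. white noise, (i) gives $\epsilon_k^2=O(k^{1/2-\lambda})$ a.s., and hence $\EE|\epsilon_1|^{4/(1-2\lambda)}<\infty$ by the Borel--Cantelli lemma.
\end{remark}

\begin{remark}
Some link between $\beta$ and the growth of $K_n$ is necessary. Let $d_n=1$, $\tau=n$, $g(t)=[t(1-t)]^\beta$, and let $Y_{ni}=\epsilon_i$ be i.i.d. uniform on $[-1,1]$. Under any coupling, the term $k=1$ in (\ref{W1}) is at least $K_nn^{\beta-1/2}|\epsilon_1^2-1/3-X_n+o_\PP(1)|$, where $X_n$ has a fixed non-degenerate normal law. Thus (\ref{W1}) forces $K_n=o(n^{1/2-\beta})$. This is why we let $\lambda$ depend on $\beta$. If one pair $(C_n,\lambda)$ is wanted for all weights, take the pair for $\beta=0$ and replace $C_n$ by $e^{K_n}C_n$. Then (i)--(viii) persist, and $C_nn^{-\lambda}=o(1)$ gives $K_n=O(\log n)$. So (\ref{Weighted}) yields (\ref{W1}) and (\ref{W2}) for every $\beta<1/2$.
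\end{remark}

\begin{remark}
The condition $C_nn^{-\lambda}=o(1)$ is left as a hypothesis in \cite{St20}. It can be arranged whenever $K_n=o(n^\lambda)$. By (\ref{Cn}) and Markov's inequality, the quantile function $Q_n$ of $C_n/K_n$ satisfies $Q_n(u)\ll1/(1-u)$. Take a single uniform variable $V$ on $(0,1)$ and draw the $n$th coupling from its conditional law given $C_n/K_n=Q_n(V)$. Then $\sup_nC_n/K_n<\infty$ a.s. For bounded $K_n$, a constant independent of $n$ was conjectured in \cite{SvS17}, after Corollary~4.1. Under (E$'$) this holds in the sense just described, with a random constant and with each row of the array redefined separately.
\end{remark}

\section{Proofs}
\label{Sec:Proofs}

\subsection{Preliminaries}

Fix $n$ and drop it from the notation. By homogeneity we may assume $\|\bm v\|_{\ell_1}=\|\bm w\|_{\ell_1}=1$, so that $K_n=1$. Define $p$ by
\[
1/p=1/2-\kappa.
\]
Then $2<p\le3$ and $2p\le4+\delta$. Both (D) and (\ref{Inhom}) remain true with $\kappa$ in place of $\theta$.

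We use two textbook facts. First, martingale differences $d_r$ with values in $\R$ or $\R^2$ satisfy
\begin{equation}
\label{Burkholder}
\Bigl\|\sup_k\Bigl|\sum_{r=1}^k d_r\Bigr|\Bigr\|_{L_p}\ll\Bigl(\sum_r\|d_r\|_{L_p}^2\Bigr)^{1/2}.
\end{equation}
This is Burkholder's inequality combined with those of Doob and Minkowski, see \cite[Theorems 2.2 and 2.10]{HH80}. Second, by the Kantorovich--Rubinstein theorem, \cite[Theorem 11.8.2]{Du02}, two laws $P,Q$ on $\R^2$ with finite means have a coupling $(X,Y)$ with
\begin{equation}
\label{KR}
\EE|X-Y|=\sup\Bigl\{\Bigl|\int\phi\,dP-\int\phi\,dQ\Bigr|:\ \phi\text{ is $1$-Lipschitz}\Bigr\}.
\end{equation}

Put $\rho=3/4+\kappa/2\in(1/2,1)$. By (D), $|x_j|,|y_j|\ll(1+j)^{-\rho}$, so that $|\bm f_{\ell j}|\ll(1+j)^{-\rho}(1+j+\ell)^{-\rho}$. Therefore
\begin{align}
\label{Coef1}
\Bigl(\sum_{\ell\ge0}|\bm f_{\ell j}|^2\Bigr)^{1/2}&\ll(1+j)^{1/2-2\rho}=(1+j)^{-1-\kappa},\\
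\label{Coef2}
|\bm F_\ell|&\ll(1+\ell)^{-\rho}\sum_{j\le\ell}(1+j)^{-\rho}+\sum_{j>\ell}(1+j)^{-2\rho}\ll(1+\ell)^{-1/2-\kappa}.
\end{align}
By (\ref{Inhom}), $\liminf_ie_i=0$, so that $s^4\le\gamma\ll1$. Hence $\bm\Gamma$ is positive semidefinite and $|\bm\Gamma|\ll1$.

For $r\in\Z$ and $\ell\ge0$ let
\[
\zeta_{r\ell}=\epsilon_r\epsilon_{r-\ell}-\EE(\epsilon_r\epsilon_{r-\ell}).
\]
These variables are orthogonal. Indeed, they are martingale differences in $r$, and for $\ell<\ell'$ the product $\zeta_{r\ell}\zeta_{r\ell'}$ contains the independent centered factor $\epsilon_{r-\ell'}$. If the vectors $\bm z_{r\ell}$ are square summable and vanish for all but finitely many $r$, then
\begin{equation}
\label{Quad}
\Bigl\|\max_k\Bigl|\sum_{r\le k}\sum_{\ell\ge0}\bm z_{r\ell}\zeta_{r\ell}\Bigr|\Bigr\|_{L_p}\ll\Bigl(\sum_{r,\ell}|\bm z_{r\ell}|^2\Bigr)^{1/2}.
\end{equation}
To see this well-known bound, write the inner sum as $d_r=\bm z_{r0}\zeta_{r0}+\epsilon_r\sum_{\ell\ge1}\bm z_{r\ell}\epsilon_{r-\ell}$. Independence, $\EE|\epsilon_r|^{2p}\ll1$ and (\ref{Burkholder}) give $\|d_r\|_{L_p}^2\ll\sum_\ell|\bm z_{r\ell}|^2$. Now apply (\ref{Burkholder}) to the $d_r$.

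Multiplying out the two projected series gives
\begin{equation}
\label{Expansion}
\bm\xi_i=\sum_{j\ge0}\sum_{\ell\ge0}\bm f_{\ell j}\zeta_{i-j,\ell}.
\end{equation}
For truncated series this is an algebraic identity. As the truncation is removed, the left side converges in $L_1$, and the right side converges in $L_2$ by orthogonality and (\ref{Coef1}). Apply (\ref{Quad}) for each fixed $j$ and sum the bounds (\ref{Coef1}). For every finite interval $I\subset\N$ this yields
\begin{equation}
\label{Max}
\Bigl\|\max_k\Bigl|\sum_{i\in I,\,i\le k}\bm\xi_i\Bigr|\Bigr\|_{L_p}\ll(\#I)^{1/2}.
\end{equation}

\subsection{Block approximations}

Let $I\subset\N$ be an interval of $L^2$ integers, where $L\in\N$. Cut it into consecutive cells $J_1,\dots,J_L$ of $L$ integers each, and put
\[
\bm T_k=\sum_{r\in J_k}\ \sum_{\ell\ge0:\ r-\ell\in J_k}\bm F_\ell\zeta_{r\ell},\qquad \bm T=\bm T_1+\dots+\bm T_L,\qquad h=L^{1-\kappa}.
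\]
The vector $\bm T_k$ is a function of the innovations in $J_k$. So the $\bm T_k$ are independent and centered, and $\|\bm T_k\|_{L_p}\ll\sqrt L$ by (\ref{Coef2}) and (\ref{Quad}).

\begin{lemma}
\label{LemmaCells}
We have $\bigl\|\sum_{i\in I}\bm\xi_i-\bm T\bigr\|_{L_p}\ll h$ and $\sum_{k=1}^L|\Var(\bm T_k)-L\bm\Gamma|\ll h^2$.
\end{lemma}

\begin{proof}
Let $\bm M=\sum_{r\in I}\sum_{\ell\ge0}\bm F_\ell\zeta_{r\ell}$. By (\ref{Expansion}),
\[
\sum_{i\in I}\bm\xi_i-\bm M=\sum_{j\ge0}\Bigl(\sum_{r\in I-j}-\sum_{r\in I}\Bigr)\sum_{\ell\ge0}\bm f_{\ell j}\zeta_{r\ell}.
\]
The symmetric difference of $I-j$ and $I$ has $2(j\wedge L^2)$ points. By (\ref{Quad}) and (\ref{Coef1}), the $L_p$-norm of the right side is
\[
\ll\sum_{j\ge0}(j\wedge L^2)^{1/2}(1+j)^{-1-\kappa}\ll L^{1-2\kappa}\le h.
\]
Next, $\bm T$ arises from $\bm M$ by deleting $\ell\wedge L$ terms of lag $\ell$ in each cell. By (\ref{Coef2}), the squared norms of the deleted coefficients add up to
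\begin{equation}
\label{Deleted}
L\sum_{\ell\ge1}(\ell\wedge L)|\bm F_\ell|^2\ll L^{2-2\kappa}=h^2.
\end{equation}
Hence $\|\bm M-\bm T\|_{L_p}\ll h$ by (\ref{Quad}), which proves the first claim.

By orthogonality, $\Var(\bm T_k)$ is the sum of $\bm F_\ell\bm F_\ell^\top\EE\zeta_{r\ell}^2$ over the pairs $(r,\ell)$ occurring in $\bm T_k$. Up to an error $\ll e_r+e_{r-\ell}$, the factor $\EE\zeta_{r\ell}^2$ equals $\gamma-s^4$ if $\ell=0$ and $s^4$ if $\ell\ge1$. Comparison with (\ref{Gamma}) gives
\[
|\Var(\bm T_k)-L\bm\Gamma|\ll\sum_{r\in J_k}e_r+\sum_{\ell\ge1}(\ell\wedge L)|\bm F_\ell|^2.
\]
Sum over $k$ and use (\ref{Inhom}) and (\ref{Deleted}), noting that $(\#I)^{1-\kappa}=h^2$.
\end{proof}

\begin{lemma}
\label{LemmaCoupling}
The innovations $(\epsilon_r)_{r\in I}$ can be coupled with a Brownian motion $\bm W$ on $[0,L^2]$ with covariance matrix $\bm\Gamma$ such that $\EE|\bm T-\bm W(L^2)|\ll h$.
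\end{lemma}

\begin{proof}
Let $\phi:\R^2\to\R$ be $1$-Lipschitz and let $\psi$ be its convolution with the $\calN(\bm 0,h^2\mathrm{Id})$ density. Then $|\psi-\phi|\ll h$. Differentiating the density shows that the second and third partial derivatives of $\psi$ are, in absolute value, $\ll h^{-1}$ and $\ll h^{-2}$, respectively. Since $2<p\le3$,
\[
\Bigl|\psi(x+y)-\psi(x)-y^\top\nabla\psi(x)-\tfrac12y^\top\nabla^2\psi(x)y\Bigr|\ll\frac{|y|^2}{h}\wedge\frac{|y|^3}{h^2}\le|y|^ph^{1-p}.
\]
Let $\bm N_1,\dots,\bm N_L$ be i.i.d. $\calN(\bm 0,L\bm\Gamma)$, independent of the innovations, and let $\bm N$ be their sum. With $\bm V_k=\sum_{i<k}\bm T_i+\sum_{i>k}\bm N_i$,
\[
\psi(\bm T)-\psi(\bm N)=\sum_{k=1}^L\bigl[\psi(\bm V_k+\bm T_k)-\psi(\bm V_k+\bm N_k)\bigr].
\]
Expand around $\bm V_k$, which is independent of $(\bm T_k,\bm N_k)$, and take expectations. The linear terms vanish, so that
\[
|\EE\phi(\bm T)-\EE\phi(\bm N)|\ll h+h^{-1}\sum_{k=1}^L|\Var(\bm T_k)-L\bm\Gamma|+L^{1+p/2}h^{1-p}\ll h,
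\]
by Lemma~\ref{LemmaCells} and because $h^p=L^{1+p/2}$. By (\ref{KR}), the laws of $\bm T$ and $\bm N$ have a coupling $(X,Y)$ with $\EE|X-Y|\ll h$. Draw $(\epsilon_r)_{r\in I}$ from its regular conditional law given $\bm T=X$. Let $\bm W(t)$ be $tY/L^2$ plus an independent Brownian bridge on $[0,L^2]$ with covariance parameter $\bm\Gamma$. Then $\bm W$ is the required Brownian motion, and $\bm T-\bm W(L^2)=X-Y$ a.s.
\end{proof}

\subsection{Proofs of Subsection~\ref{SubSec:Approx}}

\begin{proof}[Proof of Theorem~\ref{Main}]
\emph{Construction.} Put $q=\lceil1/\kappa\rceil$, $t_0=0$ and $t_j=\sum_{i=1}^ji^{2q}$. Apply Lemma~\ref{LemmaCoupling} to each block $\{t_{j-1}+1,\dots,t_j\}$, with $L=j^q$. Take these couplings independent of each other and of $(\epsilon_r)_{r\le0}$. Then the innovations have their original joint law, and the Brownian pieces concatenate to a Brownian motion $\bm B$ with covariance matrix $\bm\Gamma$.

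Let $\bm R=(R^{(1)},R^{(2)})^\top=\bm D-\bm B$. By the two lemmas, $\eta_j=|\bm R(t_j)-\bm R(t_{j-1})|$ satisfies
\begin{equation}
\label{Eta}
\EE\eta_j\ll j^{q(1-\kappa)}\le j^{q-1}.
\end{equation}
For integers $0\le k<k'$ let $\omega(k,k')=\sup_{t,t'\in[k,k']}|\bm R(t)-\bm R(t')|$. Using (\ref{Max}) for $\bm D$ and scaling for $\bm B$, we get
\begin{equation}
\label{Osc}
\|\omega(k,k')\|_{L_p}\ll\sqrt{k'-k}.
\end{equation}

\emph{Assertion (i).} Put $\lambda_0=\kappa^2/3$ and $\chi=(2q+1)(1/2-\lambda_0)$. Since $2q+1<2/\kappa+3<3/\kappa$, we have $\chi-q>1/2-\kappa=1/p$. Define
\[
Z=\sum_{j\ge1}j^{-\chi}\eta_j+\Bigl(\sum_{j\ge1}j^{-\chi p}\,\omega(t_{j-1},t_j)^p\Bigr)^{1/p}.
\]
By (\ref{Eta}), (\ref{Osc}) and Jensen's inequality,
\[
\EE Z\ll\sum_{j\ge1}j^{q-1-\chi}+\Bigl(\sum_{j\ge1}j^{(q-\chi)p}\Bigr)^{1/p}\ll1.
\]
Every $t\ge1$ lies in some $[t_{j-1},t_j]$ with $j\ge2$, and then $j^{2q+1}\ll t$. Therefore
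\begin{equation}
\label{Strong}
|\bm R(t)|\le\sum_{i<j}\eta_i+\omega(t_{j-1},t_j)\le j^\chi Z\ll Zt^{1/2-\lambda_0},\qquad t\ge1.
\end{equation}
For $t<1$ we have $\bm R(t)=-\bm B(t)$. Scaling on the intervals $[2^{-i-1},2^{-i}]$ gives
\[
\EE\sup_{0<t<1}t^{\lambda-1/2}|\bm B(t)|\ll\sum_{i\ge0}2^{-i\lambda}\ll1.
\]
As $\lambda\le\lambda_0$, the variable $C_n=1+\sup_{t>0}t^{\lambda-1/2}|\bm R(t)|$ satisfies (\ref{Cn}) and (i).

\emph{Assertions (ii)--(viii).} By (\ref{CPM}) and the definition of $G$, the scalar error $R=D-G$ is
\begin{equation}
\label{Scalar}
R(k)=R^{(1)}(k\wedge\tau)+R^{(2)}(k)-R^{(2)}(k\wedge\tau),\qquad 0\le k\le n.
\end{equation}
Hence $|R(k)|\le3C_nn^{1/2-\lambda}$. Passing to the bridge at most doubles a uniform bound, which gives (ii) and (iii). Since $U^0-m_n=D^0$, assertion (v) is the same as (iii). The reverse triangle inequality yields (iv) and (vi). The differences in (vii) and (viii) equal $n^{-1/2}R(\trunc{nt})$ and $n^{-1/2}R^0(\trunc{nt})$, respectively, so these assertions follow as well.

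\emph{Weighted CUSUMs.} Let $H_k=|\bm R^0(k)|+|R^0(k)|$ and $N=n^{1-2\lambda_0}$. By (\ref{Strong}) and (\ref{Scalar}), $\EE\max_{1\le k<n}H_k\ll\sqrt N$. This is (\ref{Weighted}) for $\beta=0$, so assume $\beta>0$.

By (\ref{Scalar}), the oscillation of $R$ on an interval is at most twice that of $\bm R$. Near the right end we write a bridge as $X^0(k)=X(k)-X(n)+\frac{n-k}nX(n)$. For an integer $1\le u\le n$ and $k\wedge(n-k)\le u$, it follows that
\[
H_k\le3\Bigl[\omega(0,u)+\omega(n-u,n)+\frac un\,\omega(0,n)\Bigr].
\]
Together with (\ref{Osc}) and the previous bound, this shows
\[
\EE\max_{k\wedge(n-k)\le u}H_k\ll\sqrt{u\wedge N}.
\]
Each $1\le k<n$ satisfies $u/2<k\wedge(n-k)\le u$ for some $u=2^i\le n$, and then $g(k/n)\ge C_g(u/(4n))^\beta$. Summing two geometric series, we obtain
\[
\EE\max_{1\le k<n}\frac{H_k}{\sqrt n\,g(k/n)}\ll n^{\beta-1/2}\sum_{i\ge0}2^{-i\beta}\sqrt{2^i\wedge N}\ll(N/n)^{1/2-\beta}=n^{-\lambda}.
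\]
Restoring the factor $K_n$ gives (\ref{Weighted}). Finally, since $C_n\ge K_n$, the condition $C_nn^{-\lambda}=o(1)$ implies $K_nn^{-\lambda}=o(1)$. Markov's inequality then yields the weighted approximations in probability, including (\ref{W1}), and (\ref{W2}) follows by the reverse triangle inequality.
\end{proof}

\end{document}
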